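\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{algorithm,algpseudocode,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ev}{\operatorname{ev}}
\newcommand{\negl}{O(K^{-\infty})}

\begin{document}

\title{The Resolution Limit of Inverse Moments in Modal Tensor Regression with Gaussian Predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Partial modal tensor regression (PMTR) reduces a tensor predictor along directions computed from its covariance with a transformed response. Its theory assumes that these directions span the modal coefficient. We show that no other transformation of the response, and no finite order of moments of the predictor, can make this assumption unnecessary, and we compute the asymptotic size of the loss. Let the predictor be standard Gaussian, let the conditional mode be linear with a bounded coefficient and no intercept, and let the third derivative of the conditional density be bounded by $L$. Suppose that the law of the response and all inverse moments up to order $K$ equal those of a linear model with nonzero signal and independent normal or Student errors that satisfy the bounds strictly. As $K\to\infty$, uniformly in the dimension, the set of compatible modal coefficients is an explicit ellipsoid with largest semi-axis
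\[
\{1+o(1)\}\,\frac{3\sqrt6\,\pi^2}{64}\,\frac{L\tau^2}{\lambda_0}\,K^{-3/2}.
\]
Here $\lambda_0$ is the curvature of the error density at its mode. For normal errors $\tau^2$ is the variance of the signal given the response, and for Student errors it is the unconditional variance. In the normal case the lower bound is attained by strongly log-concave errors. The result extends to medians and to higher smoothness. For rank-one coefficients it gives the exact asymptotic worst-case bias of the best nontrivial Tucker reduction based on inverse moments, and a model in which PMTR with the true ranks is inconsistent.
\end{abstract}

\section{Introduction}

Regression on a tensor predictor often begins by replacing the predictor with a much smaller tensor. \citet{zhang2017} choose the reduction from the covariance between the predictor and the response. \citet{sun2025} replace the response by a quantile score. \citet{han2026} replace it by the kernel score of modal regression \citep{yao2014} and obtain partial modal tensor regression (PMTR). For a linear conditional mean, the covariance and the law of the predictor determine the coefficient. For the mode, the $n^{-2/7}$ rate in Theorem~1 of \citet{han2026} is proved under the assumption that the coefficient lies in the span of the population directions. It is natural to ask whether a better covariance would remove this assumption.

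There are many candidates. Sliced inverse regression \citep{li1991} uses the mean of the predictor at every value of the response. Sliced average variance estimation \citep{cook1991} and directional regression \citep{li2007} add second inverse moments, and \citet{yin2003} use third moments. Dimension folding \citep{li2010} adapts such methods to arrays. We treat them together, by granting a method the law of the response and all inverse moments up to order $K$, without sampling error.

It has long been known that inverse moments can miss a direction when the regression is nonlinear \citep{cook1991}, and \citet{damian2024} construct nonlinear links that are missed up to any given order. The closest constructions for linear models come from computational lower bounds in robust statistics. \citet{dks2019} and \citet{dkpps2021} add outliers so that the predictor given the response has prescribed Gaussian moments, and \citet{dgkpx2026} prove a computational lower bound when only responses are contaminated. We borrow the idea of matching moments at each value of the response. Here, however, the conditional mode must be exactly linear at every value of the predictor, and the errors must stay smooth and unimodal. To our knowledge, neither the order nor the shape of the resulting identified set has been determined before.

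We make three contributions, all for Gaussian predictors, bounded coefficients and smooth conditional densities. First, we find the limiting identified set, including its constant, at linear models with normal or Student errors. With three bounded derivatives of the density, it shrinks at the rate $K^{-3/2}$. It is a ball for Student errors and a smaller ellipsoid for normal errors. Second, for arbitrary unimodal errors with a curvature bound, we bound the distance between two coefficients that share their inverse moments. The constant is sharp whenever the class contains a suitable Student law. Finally, we apply these results to tensor reduction. In the worst case over rank-one coefficients, discarding a single direction is asymptotically as costly as keeping only one, and PMTR can be inconsistent even with strongly log-concave errors. The first two results are proved for the median at the same time.

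The proofs combine the Bohr--Favard inequality \citep{hormander1954} with standard phase-space tools for Hermite expansions \citep{folland1989,zworski2012}. The use of a worst indistinguishable pair comes from optimal recovery \citep{donoho1994}.

Calligraphic $\mathcal X$ and $\mathcal B$ denote tensors, $\circ$ is the outer product, and $\|\cdot\|$ is the Euclidean or Frobenius norm. Limits are taken as $K\to\infty$ unless a sample size is mentioned, and $\negl$ means $O(K^{-N})$ for every $N$. Constants $c,C$ may change from line to line and never depend on $K$ or on the dimension.

\section{Inverse Moments in Modal Tensor Regression}

Let $\mathcal X\in\R^{p_1\times\cdots\times p_m}$, $p=\prod_kp_k$, $X=\operatorname{vec}(\mathcal X)$ and $b=\operatorname{vec}(\mathcal B)$. We consider
\begin{equation}\label{eq:model}
Y=\langle\mathcal B,\mathcal X\rangle+\varepsilon=b^\top X+\varepsilon ,
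\end{equation}
with no intercept or further covariates. Given $X=x$, the error has distribution function $G(e\mid x)$ and density $g(e\mid x)$, and its mode, or its median, is zero. To cover both targets, define an index $\nu$ and a score $D$ by
\[
\text{mode: }\ \nu=2,\quad D=-g';\qquad\qquad
\text{median: }\ \nu=0,\quad D=G-\tfrac12 .
\]
Derivatives are with respect to $e$. In either case $D(0\mid x)=0$. We fix an even integer $q\ge2$ and put $r=\nu+q$. Smoothness will be measured by $D^{(q)}=\pm G^{(r)}$. For the mode, $q=2$ is the third-derivative bound used by \citet{han2026}. For the median, $q=2$ bounds the first derivative of the density.

Two laws of $(Y,X)$ have the same inverse moments up to order $K$, written $P_1\sim_KP_2$, if
\begin{equation}\label{eq:match}
\E_1\{f(Y)Q(X)\}=\E_2\{f(Y)Q(X)\}
\end{equation}
for every bounded measurable $f$ and every polynomial $Q$ of total degree at most $K$. Equivalently, $Y$ has the same law under both, and the moments of $X$ given $Y=y$ agree up to order $K$ for almost every $y$.

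The partial modal tensor covariance is $\E\{\phi_h'(Y-y_h)\mathcal X\}$, where $\phi_h$ is the Gaussian kernel and $y_h$ maximizes $\E\phi_h(Y-y)$. Thus $P_1\sim_1P_2$ already forces this covariance to agree at every bandwidth. The same is true of the covariance with any marginal quantile score.

We work under the following assumptions.
\begin{enumerate}[label=(A\arabic*),leftmargin=2.8em]
\item\label{A1} $X\sim N(0,I_p)$ with $p\ge2$.
\item\label{A2} $\|b\|\le B$. For every $x$, $G(\cdot\mid x)$ has $r$ continuous derivatives and $\sup_e|D^{(q)}(e\mid x)|\le L$.
\item\label{A3} For every $e$ and $x$, $eD(e\mid x)\ge0$ and $D'(0\mid x)\ge\lambda>0$.
\item\label{A4} The reference law $P_0$ has coefficient $\beta=\operatorname{vec}(\mathcal B_0)$ with $0<\eta=\|\beta\|<B$. Its error is independent of $X$ and is either $N(0,\sigma^2)$ or a scaled Student variable. Its distribution function, density and score are $G_0$, $g_0$ and $D_0$, and $\|D_0^{(q)}\|_\infty<L$.
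\end{enumerate}
Let $\mathcal P$ be the class of models \eqref{eq:model} that satisfy \ref{A1}--\ref{A2}, and let $\mathcal P_\lambda$ be the subclass that also satisfies \ref{A3}. A general positive definite covariance, separable or not, reduces to \ref{A1} by whitening. Since $0\le G\le1$, the Landau--Kolmogorov inequality bounds all derivatives of $G$ up to order $r$ uniformly over $\mathcal P$. Our main object is the identified set
\[
\mathcal I_K=\{b:\ b\text{ is the coefficient of some }P\in\mathcal P\text{ with }P\sim_KP_0\}.
\]
These sets decrease with $K$.

Put $\gamma=\sigma^{-2}$ for a normal reference and $\gamma=0$ for a Student reference. Define
\[
S=(I+\gamma\beta\beta^\top)^{-1},\qquad
\varsigma=(1+\gamma\eta^2)^{-1/2},\qquad
\tau=(\beta^\top S\beta)^{1/2}=\eta\varsigma,\qquad
\lambda_0=D_0'(0).
\]
In the normal case $S=\operatorname{Cov}(X\mid Y)$ under $P_0$. Let
\[
F_q=\frac4\pi\sum_{j\ge0}\frac{(-1)^j}{(2j+1)^{q+1}},\qquad
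M_q=\max_{0\le s\le\sqrt2}s(2-s^2)^{q/2}=q^{q/2}\Big(\frac2{q+1}\Big)^{(q+1)/2}.
\]
The number $F_q$ is the Favard constant. The radius of the identified set will be
\begin{equation}\label{eq:radius}
\rho_K=\frac{F_q}{M_q}\,\frac{L\tau^q}{\lambda_0}\,K^{-(q+1)/2}.
\end{equation}
For $q=2$ we have $F_2=\pi^2/8$ and $F_2/M_2=3\sqrt6\,\pi^2/64\approx1.133$.

The following informal picture, for $\gamma=0$, guides the proofs. Against a Gaussian weight, polynomials of degree $K$ detect an oscillation of frequency $\xi$ near a point $x$ only if $\|x\|^2+\|\xi\|^2<2K$. Moving the coefficient by $\delta$ changes the score by about $\lambda_0\delta a$ at distance $a$ from the origin. To hide this change, one must carry it by a wave of frequency at least $(2K-a^2)^{1/2}/\tau$ in the residual. The smoothness bound limits the height of such a wave to $F_qL\tau^q(2K-a^2)^{-q/2}$. The most restrictive $a$ gives \eqref{eq:radius}.

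\section{Moment-Matching Algorithm}\label{sec:alg}

Fix $\theta\in(0,1)$ and a vector $\Delta$ with $\delta=\|S^{-1/2}\Delta\|\le\theta\rho_K$. We construct a law that has coefficient $\beta+\Delta$ and the inverse moments of $P_0$.

Choose orthonormal coordinates $(t,z)$ on a plane containing $\beta$ and $\Delta$, with $\beta^\top x=\eta t$. The response will depend on these two coordinates only. The others are then independent of $(Y,t,z)$, so it suffices to verify \eqref{eq:match} in the plane, and we write $x=(t,z)$. Define
\begin{gather*}
e=y-\eta t,\qquad \mu=\Delta^\top x,\qquad w=(\varsigma t,z),\qquad U=w-(\gamma\tau e,0),\\
R=(1+\|w\|^2/K^2)^{1/2},\qquad v(e)=\exp(-\gamma e^2/2).
\end{gather*}
The pairs $(y,x)$, $(e,x)$ and $(y,U)$ are related by fixed invertible linear maps, and
\begin{equation}\label{eq:coord}
|\mu|\le\delta\|w\|,\qquad e=\varsigma^2y-\tau U_1,\qquad
\|x\|^2+\gamma e^2=\|U\|^2+\gamma\varsigma^2y^2 .
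\end{equation}

Take $\epsilon>0$ with $\epsilon+\theta(1+\epsilon)^2<1$, and fix the following objects independently of $K$.
\begin{enumerate}[label=(\roman*)]
\item A smooth even $\chi:\R\to[0,1]$ that equals one on $[-1/2,1/2]$ and zero outside $(-1,1)$.
\item A number $e_0\in(0,1)$ with $|D_0^{(q)}|\le\epsilon L$ on $[-2e_0,2e_0]$. It exists because $D_0$ is odd and $q$ is even.
\item A smooth $\varpi:\R^2\to(0,\infty)$ with $\varpi(s)^2+\|s\|^2>2$ and $\|s\|\varpi(s)^q\le(1+\epsilon)M_q$ for $\|s\|\le40$. Any close smooth strict majorant of $(2-\|s\|^2)_+^{1/2}$ will do.
\item A real trigonometric polynomial $V$ without constant term such that $V^{(\nu)}(0)=1$ and $\|V^{(r)}\|_\infty\le(1+\epsilon)/F_q$.
\end{enumerate}
For (iv), the Euler spline $(4/\pi)\sum_{j\ge0}(-1)^j(2j+1)^{-q-1}\cos\{(2j+1)s\}$ equals $F_q$ at zero and has $q$th derivative $\pm\operatorname{sign}(\cos s)$. Take $V^{(\nu)}$ to be a normalized Fej\'er mean of high order.

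Let $\Psi_k$, $k\in\mathbb N^2$, be the Hermite functions, orthonormal in $L^2(\R^2,dU)$. Those with $|k|=k_1+k_2\le K$ span the functions $Q(U)\exp(-\|U\|^2/2)$ with $\deg Q\le K$. For functions $u(e,x)$ and $a(x)$, define
\begin{gather*}
c_k[u](y)=\int\frac{u}{v}\,\Psi_k(U)\,dU,\qquad
\Pi u=v(e)\sum_{|k|\le K}c_k[u](y)\Psi_k(U),\\
Ja=a(x)\frac{(e-\mu)^\nu}{\nu!}\,\chi\Big(\frac{e-\mu}{\ell}\Big),\qquad
(\ev u)(x)=\partial_e^\nu u(\mu,x).
\end{gather*}
The integral is taken at fixed $y$. The width is $\ell=K^{-N_0}$, where $N_0$ is a large constant chosen in the proof of Lemma~\ref{lem:construct}. Note that $\ev Ja=a$.

\begin{algorithm}[htbp]
\caption{Moving the coefficient while fixing the inverse moments}\label{alg}
\begin{algorithmic}[1]
\State With $\zeta=\chi\{\|w\|/(40\sqrt K)\}$, shift the error law at remote predictors:
\[
T=e-(1-\zeta)\mu\,\chi(e/R),\qquad u_0=G_0(T)-G_0(e).
\]
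\State With $\Omega=\tau^{-1}\sqrt K\,\varpi(w/\sqrt K)$, add a wave at the remaining predictors:
\[
u_1=\{G_0^{(\nu)}(0)-G_0^{(\nu)}(\zeta\mu)\}\,\Omega^{-\nu}\,V\{\Omega(e-\mu)\}\,\chi(e/e_0).
\]
\State Find the bounded function $a$ that solves $a-\ev\Pi Ja=\ev\Pi(u_0+u_1)$.
\State Put $H=G_0+(I-\Pi)(u_0+u_1+Ja)$ and set $\Pr(Y\le y\mid x)=H(y-\eta t,x)$.
\end{algorithmic}
\end{algorithm}

The first two steps of Algorithm~\ref{alg} move the mode or median to the required position and match the moments approximately. The last two make the match exact while keeping that position.

\section{Theoretical Properties}

The first two lemmas describe what inverse moments determine. Write $\widehat\kappa(\omega)=\int\kappa(s)\exp(-i\omega s)\,ds$, $\kappa_h=h^{-1}\kappa(\cdot/h)$ and $W_\alpha(x)=\exp(\alpha^\top x-\|\alpha\|^2/2)$. Lemma~\ref{lem:favard} is a dual form of a classical inequality.

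\begin{lemma}\label{lem:favard}
For every $\epsilon>0$ there are a real Schwartz function $\kappa$, with $\int\kappa=1$ and $\widehat\kappa$ supported in $[-1,1]$, and a function $\Gamma$ with $\|\Gamma\|_1\le F_q+\epsilon$, such that
\[
D(e)-(D*\kappa_h)(e)=h^q\int D^{(q)}(e-hs)\Gamma(s)\,ds
\]
for all $h>0$ and all bounded $D$ with $q$ bounded continuous derivatives.
\end{lemma}

\begin{lemma}\label{lem:visible}
Let $P_1,P_2\in\mathcal P$ satisfy $P_1\sim_KP_2$. Suppose that either \textup{(a)} $S$ is taken to be $I$, or \textup{(b)} $P_2$ is a normal reference law and $S$ is its matrix. For each $\theta\in(0,1)$,
\[
(\E_1-\E_2)\{f(Y)W_\alpha(X)\exp(i\xi^\top X)\}=\negl,
\]
uniformly over such pairs, over $|f|\le1$, and over $\alpha^\top S\alpha+\xi^\top S\xi\le2\theta^2K$.
\end{lemma}

The next two lemmas describe what inverse moments miss.

\begin{lemma}\label{lem:invisible}
Let $A\in C_c^\infty(\R^2)$ and a smooth real function $\Phi$ depend on $K$. Suppose that on the support of $A$,
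\[
(2+c)K\le\|U\|^2+\|\nabla\Phi\|^2\le CK,
\]
and that $A$, each derivative of $A$, and each derivative of $\Phi$ of order at least two are bounded there uniformly in $K$. Then $\max_{|k|\le K}|\int A\exp(i\Phi)\Psi_k\,dU|=\negl$.
\end{lemma}

\begin{lemma}\label{lem:construct}
Under \ref{A1} and \ref{A4}, for all large $K$, Algorithm~\ref{alg} defines a law $P\in\mathcal P$ with coefficient $\beta+\Delta$ and $P\sim_KP_0$. Its error density is positive and infinitely differentiable, and for fixed $K$ each derivative is bounded uniformly in $(e,x)$. Uniformly in $x$ and $\Delta$,
\[
eD(e\mid x)>0\quad(e\ne0),\qquad D'(0\mid x)=\lambda_0+o(1).
\]
For the mode with a normal reference, $(\log g)''(e\mid x)=-\sigma^{-2}+o(1)$ uniformly in $(e,x)$.
\end{lemma}

We can now state the main result. Let $\mathcal E(\rho)=\{b:\|S^{-1/2}(b-\beta)\|\le\rho\}$.

\begin{theorem}\label{thm:local}
Under \ref{A1}, \ref{A2} and \ref{A4}, for every $\theta\in(0,1)$ there is $K_0$ such that
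\[
\mathcal E(\theta\rho_K)\subset\mathcal I_K\subset\mathcal E(\rho_K/\theta)\qquad\text{for all }K\ge K_0.
\]
The number $K_0$ depends only on $\theta,\nu,q,L,B,\eta$ and $g_0$. In particular, $\beta$ is an interior point of $\mathcal I_K$ for every $K\ge1$.
\end{theorem}

The outer inclusion uses no shape restriction on the competing errors. For the mode, the inner inclusion is attained by unimodal errors, which are strongly log-concave when the reference is normal. Imposing these restrictions therefore does not change even the constant.

The tails of the reference do change it. For Student errors the radius grows like $\eta^q$. For normal errors it involves $\tau^2=\eta^2\sigma^2/(\eta^2+\sigma^2)$, and the axis along $\beta$ is shorter by a further factor $\varsigma$. The next theorem allows the errors of both laws to depend on the predictor and shows that the Student case is the worst one.

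\begin{theorem}\label{thm:global}
Let $\operatorname{diam}_K$ be the supremum of $\|b_1-b_2\|$ over $P_1,P_2\in\mathcal P_\lambda$ with $P_1\sim_KP_2$. Uniformly in the dimension,
\[
\operatorname{diam}_K\le\{2+o(1)\}\frac{F_q}{M_q}\,\frac{LB^q}{\lambda}\,K^{-(q+1)/2}.
\]
Equality holds if some scaled Student law has $D_0'(0)=\lambda$ and $\|D_0^{(q)}\|_\infty<L$. For each $\lambda$, this is the case for all sufficiently large $L$.
\end{theorem}

All proofs are in Appendix~\ref{app}.

\section{An Application to Tensor Dimension Reduction}

Let every $p_k\ge2$, and take $\mathcal B_0=\eta\,\mathbf e_1\circ\cdots\circ\mathbf e_1$, where $\mathbf e_j$ is the $j$th coordinate vector. A Tucker reduction confines the fitted coefficient to a space $\mathcal W=\mathcal W_1\otimes\cdots\otimes\mathcal W_m$. Call it nontrivial if some $\mathcal W_k\ne\R^{p_k}$. If $\mathcal W$ is computed from inverse moments up to order $K$, it is the same for every $P\sim_KP_0$. No subsequent fit in $\mathcal W$ can have an error below $\operatorname{dist}(\mathcal B,\mathcal W)$.

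\begin{corollary}\label{cor:bias}
Under the assumptions of Theorem~\ref{thm:local}, the quantity
\[
\inf_{\mathcal W\ \mathrm{nontrivial}}\ \sup\{\operatorname{dist}(\mathcal B,\mathcal W):\operatorname{vec}(\mathcal B)\in\mathcal I_K,\ \mathcal B\text{ has rank one}\}
\]
is positive for every $K$ and equals $\{1+o(1)\}\rho_K$. The choice $\mathcal W_k=\operatorname{span}(\mathbf e_1)$ for all $k$ attains this asymptotic value.
\end{corollary}

For $q=2$, keeping this bias at the level $n^{-2/7}$ requires $K\ge cn^{4/21}$. Since $\mathcal I_K$ contains a neighborhood of a rank-one tensor, inverse moments of finite order also fail to determine the Tucker ranks when $m\ge2$. The last result concerns the sample version of PMTR.

\begin{corollary}\label{cor:pmtr}
There are $\delta>0$ and a modal model \eqref{eq:model} satisfying \ref{A1}--\ref{A3}, with smooth and uniformly strongly log-concave errors and with rank-one coefficient
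\[
\mathcal B=(\eta\mathbf e_1+\delta\mathbf e_2)\circ\mathbf e_1\circ\cdots\circ\mathbf e_1,
\]
for which the following holds. Run PMTR on $n$ independent observations in fixed dimension, with one direction per mode, the empirical mode covariances, and a marginal bandwidth of order $n^{-1/7}$. Then $\|\widehat{\mathcal B}-\mathcal B\|\ge\delta-o_p(1)$ as $n\to\infty$.
\end{corollary}

This does not contradict Theorem~1 of \citet{han2026}. It shows that the span assumption behind that theorem does not follow from Gaussian predictors, low rank and regular errors.

\section{Conclusion}

With Gaussian predictors, first-order inverse moments determine a linear mean, but no finite order determines a linear mode or median in the classes studied here. We found the limiting identified set at normal and Student linear models, and the sharp worst-case diameter over smooth unimodal classes that contain a suitable Student law.

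The two theorems concern population moments, even $q$ and models without an intercept. They do not restrict procedures that apply a nonlinear score to residuals $Y-\langle\mathcal B,\mathcal X\rangle$, such as direct maximization of the modal objective. Finding the exact identified set at small $K$, and its limit for non-Gaussian predictors, remain open.

\begin{thebibliography}{99}

\bibitem[Cook and Weisberg(1991)]{cook1991}
R.~D. Cook and S.~Weisberg. Discussion of ``Sliced inverse regression for dimension reduction''. \emph{Journal of the American Statistical Association}, 86:328--332, 1991.

\bibitem[Damian et~al.(2024)]{damian2024}
A.~Damian, L.~Pillaud-Vivien, J.~D. Lee, and J.~Bruna. Computational-statistical gaps in Gaussian single-index models. In \emph{Conference on Learning Theory}, 2024.

\bibitem[Diakonikolas et~al.(2019)]{dks2019}
I.~Diakonikolas, W.~Kong, and A.~Stewart. Efficient algorithms and lower bounds for robust linear regression. In \emph{ACM--SIAM Symposium on Discrete Algorithms}, 2019. arXiv:1806.00040.

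\bibitem[Diakonikolas et~al.(2021)]{dkpps2021}
I.~Diakonikolas, D.~M. Kane, A.~Pensia, T.~Pittas, and A.~Stewart. Statistical query lower bounds for list-decodable linear regression. arXiv:2106.09689, 2021.

\bibitem[Diakonikolas et~al.(2026)]{dgkpx2026}
I.~Diakonikolas, C.~Gao, D.~M. Kane, A.~Pensia, and D.~Xie. Robust regression with adaptive contamination in response: Optimal rates and computational barriers. arXiv:2604.04228, 2026.

\bibitem[Donoho(1994)]{donoho1994}
D.~L. Donoho. Statistical estimation and optimal recovery. \emph{The Annals of Statistics}, 22:238--270, 1994.

\bibitem[Folland(1989)]{folland1989}
G.~B. Folland. \emph{Harmonic Analysis in Phase Space}. Princeton University Press, 1989.

\bibitem[Han et~al.(2026)]{han2026}
J.~Han, L.~Zhang, and X.~Ma. Partial modal tensor regression. arXiv preprint, October 2026.

\bibitem[H\"ormander(1954)]{hormander1954}
L.~H\"ormander. A new proof and a generalization of an inequality of Bohr. \emph{Mathematica Scandinavica}, 2:33--45, 1954.

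\bibitem[Indritz(1961)]{indritz1961}
J.~Indritz. An inequality for Hermite polynomials. \emph{Proceedings of the American Mathematical Society}, 12:981--983, 1961.

\bibitem[Li and Wang(2007)]{li2007}
B.~Li and S.~Wang. On directional regression for dimension reduction. \emph{Journal of the American Statistical Association}, 102:997--1008, 2007.

\bibitem[Li et~al.(2010)]{li2010}
B.~Li, M.~K. Kim, and N.~Altman. On dimension folding of matrix- or array-valued statistical objects. \emph{The Annals of Statistics}, 38:1094--1121, 2010.

\bibitem[Li(1991)]{li1991}
K.-C. Li. Sliced inverse regression for dimension reduction. \emph{Journal of the American Statistical Association}, 86:316--327, 1991.

\bibitem[Parzen(1962)]{parzen1962}
E.~Parzen. On estimation of a probability density function and mode. \emph{The Annals of Mathematical Statistics}, 33:1065--1076, 1962.

\bibitem[Sun et~al.(2025)]{sun2025}
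D.~Sun, L.~Peng, Z.~Qiu, Y.~Guo, and A.~Manatunga. Partial quantile tensor regression. \emph{Journal of the American Statistical Association}, 120:1724--1735, 2025.

\bibitem[Yao and Li(2014)]{yao2014}
W.~Yao and L.~Li. A new regression model: Modal linear regression. \emph{Scandinavian Journal of Statistics}, 41:656--671, 2014.

\bibitem[Yin and Cook(2003)]{yin2003}
X.~Yin and R.~D. Cook. Estimating central subspaces via inverse third moments. \emph{Biometrika}, 90:113--125, 2003.

\bibitem[Zhang and Li(2017)]{zhang2017}
X.~Zhang and L.~Li. Tensor envelope partial least-squares regression. \emph{Technometrics}, 59:426--436, 2017.

\bibitem[Zworski(2012)]{zworski2012}
M.~Zworski. \emph{Semiclassical Analysis}. American Mathematical Society, 2012.

\end{thebibliography}

\appendix
\section{Proofs of Lemmas and Theorems}\label{app}

\subsection{Proof of Lemma~\ref{lem:favard}}

\begin{proof}
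We use the Bohr--Favard inequality \citep{hormander1954}: if a bounded real function $u$ has $u^{(q)}\in L^\infty$ and its distributional Fourier transform vanishes on $(-1,1)$, then $\|u\|_\infty\le F_q\|u^{(q)}\|_\infty$.

Let $\mathcal N$ be the space of real Schwartz functions whose Fourier transforms are supported in $(-1,1)$. Choose $\Gamma_0$ with $\widehat\Gamma_0$ smooth, real, even and equal to $(i\omega)^{-q}$ for $|\omega|\ge1/2$. Both $\widehat\Gamma_0$ and its second derivative are integrable, so $\Gamma_0\in L^1$.

By the Hahn--Banach theorem, the $L^1$ distance from $\Gamma_0$ to $\mathcal N$ is the supremum of $(\Gamma_0*f)(0)$ over real $|f|\le1$ with $\widehat f=0$ on $(-1,1)$. For such $f$, the function $\Gamma_0*f$ is bounded, has the same spectral gap, and has $q$th derivative $f$. The distance is therefore at most $F_q$.

Take $\Gamma\in\Gamma_0+\mathcal N$ with $\|\Gamma\|_1\le F_q+\epsilon$, and put $\widehat\kappa=1-(i\omega)^q\widehat\Gamma$. This function is smooth, is supported in $[-1,1]$, and equals one at zero. The distribution $\Gamma^{(q)}+\kappa$ is the unit mass at zero. Rescaling and convolving with $D$ gives the identity.
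\end{proof}

\subsection{Proof of Lemma~\ref{lem:visible}}

\begin{proof}
Put $d=\lfloor\theta K/2\rfloor$ and $\psi(x)=\exp\{(\alpha+i\xi)^\top x/2-\|\alpha\|^2/4\}$. Then $\psi^2=W_\alpha\exp(i\xi^\top x)$, and $\psi$ has norm one in both $L^2(P_1)$ and $L^2(P_2)$. It suffices to find $\widetilde\psi(y,x)$, a polynomial of degree at most $d$ in $x$ for each $y$, such that
\begin{equation}\label{eq:approx}
\|\psi-\widetilde\psi\|_{L^2(P_1)}+\|\psi-\widetilde\psi\|_{L^2(P_2)}=\negl .
\end{equation}
Indeed, $f(Y)\widetilde\psi^2$ is then integrable and has the same conditional expectation given $Y$ under both laws. By the Cauchy--Schwarz inequality, $\psi^2-\widetilde\psi^2$ has $L^1$ norm $\negl$ under both.

\medskip\noindent\emph{Step 1: Hermite expansion of an exponential.}

Let $U$ be standard normal, and let $s\in\mathbb C^p$ satisfy $\|s\|^2\le\theta^2K/2$. Normalize $\exp(s^\top U)$ in $L^2$. By the Hermite generating function, its component of degree $k$ has squared norm $\exp(-\|s\|^2)\|s\|^{2k}/k!$. For $k>d$ we have $\|s\|^2\le\theta k$, and hence
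\begin{equation}\label{eq:poisson}
\exp(-\|s\|^2)\frac{\|s\|^{2k}}{k!}\le\{\theta\exp(1-\theta)\}^k\le\exp(-ck).
\end{equation}
In case (a), take $U=X$ and $s=(\alpha+i\xi)/2$, and truncate $\psi$ at degree $d$. This proves \eqref{eq:approx}.

\medskip\noindent\emph{Step 2: Approximation under the normal reference.}

In case (b), $U=S^{-1/2}(X-\gamma YS\beta)$ is standard normal and independent of $Y$ under $P_2$. Write $\psi=\psi_1(Y)\psi_2(U)$, where both factors have norm one. The second is proportional to $\exp(s^\top U)$ with $s=S^{1/2}(\alpha+i\xi)/2$, so Step~1 applies. Define $\widetilde\psi$ by truncating $\psi_2$ at degree $d$.

Let $e=Y-\beta^\top X=\varsigma^2Y-\beta^\top S^{1/2}U$. Under the weight $|\psi_1|^2$, $Y$ is normal with fixed variance and mean $\beta^\top\alpha=O(\sqrt K)$. Multiplication by a unit linear form in $U$ increases the $L^2$ norm of a polynomial of degree $k$ by a factor at most $2\sqrt{k+1}$. Summing over the discarded components with \eqref{eq:poisson} gives, for each fixed $j\ge0$,
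\begin{equation}\label{eq:weighted}
\|e^j(\psi-\widetilde\psi)\|_{L^2(P_2)}\le C_j\exp(-cK).
\end{equation}
Since $e$ is independent of $X$ under $P_2$, it follows that $\|e^j\widetilde\psi\|_{L^2(P_2)}\le C_j$.

\medskip\noindent\emph{Step 3: Transfer to the other law.}

Let $A=\{|e|\le K^{1/4}\}$. Conditional densities in $\mathcal P$ are uniformly bounded, so $dP_1/dP_2\le C\exp(\gamma\sqrt K/2)$ on $A$. By \eqref{eq:weighted}, $\|(\psi-\widetilde\psi)1_A\|_{L^2(P_1)}=\negl$. For fixed $j$ and large $K$, the function $e^{2j}|\widetilde\psi|^2$ has degree at most $K$ in $x$. Therefore
\[
\E_1(|\widetilde\psi|^21_{A^c})\le K^{-j/2}\E_1(e^{2j}|\widetilde\psi|^2)
=K^{-j/2}\E_2(e^{2j}|\widetilde\psi|^2)\le C_jK^{-j/2}.
\]
Thus $\|\psi1_A-\widetilde\psi\|_{L^2(P_1)}=\negl$. Finally, $\E_1|\widetilde\psi|^2=\E_2|\widetilde\psi|^2=1+\negl$, while $\E_1|\psi|^2=1$. Hence $\E_1(|\psi|^21_{A^c})=\negl$, and \eqref{eq:approx} follows.
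\end{proof}

\subsection{Proof of Lemma~\ref{lem:invisible}}

\begin{proof}
Let $\nabla^2$ be the Laplacian. The symmetric operator $\mathcal L=-\nabla^2+\|U\|^2-2|k|-2$ annihilates $\Psi_k$. Put $Q=\|\nabla\Phi\|^2+\|U\|^2-2|k|-2$. On the support of $A$ we have $Q\ge cK/2$ for large $K$, and $1/Q$ and each of its derivatives are $O(1/K)$. Direct calculation gives
\begin{gather*}
\mathcal L\{(A/Q)\exp(i\Phi)\}=(A-A_1)\exp(i\Phi),\\
A_1=\nabla^2(A/Q)+2i\nabla\Phi^\top\nabla(A/Q)+i(A/Q)\nabla^2\Phi .
\end{gather*}
So $A$ may be replaced by $A_1$ in the integral. The support does not grow, and $\|A_1\|_{C^j}\le C_jK^{-1/2}\|A\|_{C^{j+2}}$. After $N$ repetitions the amplitude is $O(K^{-N/2})$. Its support has area $O(K)$ and $\|\Psi_k\|_2=1$, which proves the claim.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:construct}}

\begin{proof}
Throughout, $K$ is large and $\delta=O(K^{-(q+1)/2})$. Primes denote derivatives in $e$ at fixed $x$. All $o(1)$ terms are uniform in $(e,x,\Delta)$.

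\medskip\noindent\emph{Step 1: The shift and the wave.}

By \eqref{eq:coord}, $|\mu|/R\le\delta K=o(1)$. Hence $T'=1+o(1)$ and $T^{(j)}=o(R^{1-j})$ for $j\ge2$. The latter derivatives vanish unless $R/2\le|e|\le R$, in which case $R/4\le|T|\le2R$. Both reference families satisfy $-g_0'(s)/g_0(s)\ge cs/(1+s^2)$ for $s\ge0$, so $|g_0'(T)|\ge cg_0(T)/R$ on this set. Put $H_0=G_0+u_0=G_0(T)$. Since $H_0''=g_0'(T)T'^2+g_0(T)T''$, we obtain
\begin{equation}\label{eq:H0}
H_0'=\{1+o(1)\}g_0(T),\qquad H_0''=\{1+o(1)\}g_0'(T),\qquad H_0^{(j)}=G_0^{(j)}(T)+o(1).
\end{equation}

On the support of $u_1$ we have $\|w\|\le40\sqrt K$, $|\mu|=O(K^{-q/2})$, $|T|\le2e_0$ and $\Omega\asymp\sqrt K$. The first factor of $u_1$ has modulus at most $\{\lambda_0+o(1)\}\delta\|w\|$. By (iii), (iv) and \eqref{eq:radius},
\begin{equation}\label{eq:wave}
u_1^{(j)}=o(1)\quad(j<r),\qquad |u_1^{(r)}|\le\theta(1+\epsilon)^2L+o(1).
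\end{equation}
Near $e=\mu$ we have $T=e-(1-\zeta)\mu$, and also $\chi(e/e_0)=1$ whenever $\zeta\ne0$. Consequently
\begin{equation}\label{eq:location}
\ev(H_0+u_1)=G_0^{(\nu)}(0).
\end{equation}

\medskip\noindent\emph{Step 2: Bounds for the projection.}

The one-dimensional Hermite function of degree $k$ is bounded by one \citep{indritz1961}. Cauchy's estimate for the generating function also bounds it at $s$ by $\exp(k/2+\sqrt{2k}|s|-s^2/2)$, which is at most $\exp(-s^2/4)$ when $|s|\ge8\sqrt k$. With the recurrence for derivatives, this gives, for $|k|\le K$,
\begin{equation}\label{eq:hermite}
\begin{aligned}
|\partial^j\Psi_k(U)|&\le C_jK^j\exp(-\|U\|^2/K)&&\text{for all }U,\\
|\Psi_k(U)|&\le\exp(-\|U\|^2/8)&&\text{for }\|U\|\ge12\sqrt K .
\end{aligned}
\end{equation}

The functions $u_0$, $u_1$ and $Ja$ are supported in $\Lambda=\{|e|\le R\}$. On $\Lambda$, $\|w-U\|\le C(1+\|w\|/K)$, and so
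\begin{equation}\label{eq:cone}
R^2\le C(1+\|U\|^2/K^2),\qquad |y|\le C(1+\|U\|),\qquad |T|\le2R .
\end{equation}
In particular, $1/v(e)$ and $1/v(T)$ are at most $C\exp(C\|U\|^2/K^2)$ on $\Lambda$, and the integrals defining $c_k$ converge.

Write $v_N(s)=v(s)(1+|s|)^{-N}$. Since $T=e$ outside $\Lambda$, \eqref{eq:cone} implies that everywhere
\[
v_N(e)\exp\{-\|U\|^2/(2K)\}\le C_Nv_N(T).
\]
Also $1+|e|\le C(1+|y|)(1+\|U\|)$ by \eqref{eq:coord}. Leibniz's rule and \eqref{eq:hermite} now give
\begin{equation}\label{eq:Pi}
|(\Pi u)^{(j)}|\le CK^Cv_N(T)\max_{|k|\le K,\ l\le j}\ \sup_y\,(1+|y|)^{N+j}\,|\partial_y^lc_k[u](y)|,
\end{equation}
where $C$ depends on $j$ and $N$.

\medskip\noindent\emph{Step 3: The projections of the shift and the wave are negligible.}

In this step we differentiate in the coordinates $(y,U)$. On the support of $u_0$ we have $\|w\|\ge20\sqrt K$, and hence $\|U\|\ge12\sqrt K$. Each derivative of $u_0/v$ is at most $C(1+\|U\|)^C\exp(C\|U\|^2/K^2)$ there. By \eqref{eq:hermite} and \eqref{eq:cone}, the supremum in \eqref{eq:Pi} is $O\{\exp(-cK)\}$ for $u=u_0$.

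The function $u_1/v$ is a fixed finite sum of terms $A\exp(il\Phi)$, where $l$ is a nonzero integer, $\Phi=\Omega(e-\mu)$, and $A$ and its derivatives are bounded. The variables $w$ and $e-\mu$ are linear in $(y,U)$ with bounded coefficients, and $\nabla_U(e-\mu)=(-\tau,0)+O(\delta)$. On the support, $e-\mu=O(1)$, $U=w+O(1)$, and derivatives of $\Omega$ of order $j$ are $O(K^{(1-j)/2})$. So derivatives of $\Phi$ of order at least two are bounded. With $s=w/\sqrt K$, property (iii) and compactness give
\[
\|U\|^2+\|\nabla_U\Phi\|^2=K\{\|s\|^2+\varpi(s)^2\}+O(\sqrt K)\in[(2+c)K,\,CK].
\]
Thus Lemma~\ref{lem:invisible} applies to each term, uniformly in $y$. A derivative in $y$ produces a term of the same form multiplied by $\sqrt K$. Moreover, $c_k[u_1](y)=0$ for $|y|>C\sqrt K$. We conclude from \eqref{eq:Pi} that, for all fixed $j$ and $N$,
\begin{equation}\label{eq:small}
|\{\Pi(u_0+u_1)\}^{(j)}|\le\negl\,v_N(T).
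\end{equation}

\medskip\noindent\emph{Step 4: Exact correction.}

Let $a$ be bounded and measurable. Write $c_k[Ja](y)$ as an integral over $x$, using $dU=\varsigma^{-1}dx$, and differentiate in $y$ at fixed $x$. The integrand vanishes outside the strip $|y-(\beta+\Delta)^\top x|\le\ell$, whose width is $O(\ell)$. By \eqref{eq:hermite} and \eqref{eq:cone}, its $l$th derivative, multiplied by any fixed power of $1+|y|$, is at most
\[
CK^C\ell^{\nu-l}\|a\|_\infty\exp\{-\|U\|^2/(2K)\}.
\]
The last factor has integral $O(\ell\sqrt K)$ over the strip. Hence \eqref{eq:Pi} gives
\begin{equation}\label{eq:bump}
|(\Pi Ja)^{(j)}|\le CK^C\ell^{\nu+1-j}\|a\|_\infty v_N(T),
\end{equation}
with $C$ independent of $\ell$.

Take $j=\nu$ and $N=0$. For a sufficiently large constant $N_0$, the operator $\ev\Pi J$ has norm at most $1/2$ on bounded measurable functions. The equation in Algorithm~\ref{alg} is then solved by a Neumann series, and \eqref{eq:small} gives $\|a\|_\infty=\negl$.

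Put $u_2=Ja-\Pi(u_0+u_1+Ja)$, so that $H=H_0+u_1+u_2$. The equation for $a$ says that $\ev u_2=0$. On the support of $Ja$ we have $|T|\le1$, and $\ell$ is a fixed power of $K$. So \eqref{eq:small} and \eqref{eq:bump} imply, for all fixed $j$ and $N$,
\begin{equation}\label{eq:u2}
|u_2^{(j)}|\le\negl\,v_N(T).
\end{equation}

\medskip\noindent\emph{Step 5: Verification of the model.}

For some $N$ we have $g_0\ge cv_N$, and $|g_0'|\ge cv_N$ outside any fixed neighborhood of zero. By \eqref{eq:H0}, \eqref{eq:wave} and \eqref{eq:u2}, $H'=\{1+o(1)\}g_0(T)>0$. The limits of $H$ at $-\infty$ and $\infty$ are zero and one. Thus $H$ is a smooth distribution function, and for fixed $K$ each of its derivatives is bounded uniformly in $(e,x)$. The error $Y-(\beta+\Delta)^\top X$ has distribution function $H(\mu+\cdot,x)$.

By \eqref{eq:location} and $\ev u_2=0$, we have $D(0\mid x)=0$. Since $\nu+1<r$ and $T=\zeta\mu=o(1)$ at $e=\mu$, we also have $D'(0\mid x)=\lambda_0+o(1)$. For the median, the sign condition follows from $H'>0$. For the mode, choose $e_1>0$ with $g_0''<0$ on $[-e_1,e_1]$. On the interval $\{|T|\le e_1\}$, which contains $\mu$, we have $H'''=g_0''(T)+o(1)<0$. Outside it, $H''=\{1+o(1)\}g_0'(T)$. So $H''$ is positive to the left of $\mu$ and negative to the right.

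On the support of $u_1$, (ii) and \eqref{eq:wave} give $|H^{(r)}|\le\{\epsilon+\theta(1+\epsilon)^2\}L+o(1)<L$. Elsewhere $|H^{(r)}|\le\|D_0^{(q)}\|_\infty+o(1)<L$. Since $\|\beta+\Delta\|\le B$, the law belongs to $\mathcal P$.

For each $y$, the function $(H-G_0)/v$ is orthogonal to all $\Psi_k$ with $|k|\le K$. By the last identity in \eqref{eq:coord},
\[
\int(H-G_0)(y-\eta t,x)\,Q(x)\exp(-\|x\|^2/2)\,dx=0\qquad(\deg Q\le K).
\]
This is \eqref{eq:match} for $f=1_{(-\infty,y]}$. It therefore holds for every bounded measurable $f$.

Finally, consider the mode with a normal reference. By \eqref{eq:wave} and \eqref{eq:u2}, $H'=g_0(T)T'(1+\varrho)$, where $\varrho$, $\varrho'$ and $\varrho''$ are $o(1)$. Step~1 gives $TT''=o(1)$. Hence
\[
(\log H')''=-\gamma(T'^2+TT'')+(\log T')''+o(1)=-\gamma+o(1).\qedhere
\]
\end{proof}

\subsection{Proof of Theorems~\ref{thm:local} and~\ref{thm:global}}

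\begin{proof}
We prove the two upper bounds together. Let $P_1\in\mathcal P$ and $P_2\in\mathcal P_\lambda$ satisfy $P_1\sim_KP_2$, with scores $D_1,D_2$ and $\Delta=b_1-b_2\ne0$. For Theorem~\ref{thm:local}, take $P_2=P_0$, $\lambda=\lambda_0$ and the matrix $S$ of the reference. For Theorem~\ref{thm:global}, take $S=I$. Fix $\epsilon>0$ and the kernel of Lemma~\ref{lem:favard}.

\medskip\noindent\emph{Step 1: Comparison of smoothed scores.}

Let $\vartheta\in(0,1)$ and $h\asymp K^{-1/2}$, and suppose that
\begin{equation}\label{eq:budget}
\alpha^\top S\alpha+h^{-2}b_1^\top Sb_1\le2\vartheta^2K.
\end{equation}
Define $k_h=-\kappa_h'$ for the mode and $k_h(s)=\int_{-\infty}^s\kappa_h-1/2$ for the median. Given $X$, the expectation of $k_h(b_1^\top X-Y)$ is $(D_1*\kappa_h)(0\mid X)$ under $P_1$ and $(D_2*\kappa_h)(\Delta^\top X\mid X)$ under $P_2$. By Fourier inversion,
\[
k_h(b_1^\top X-Y)-k_h(-Y)=\frac{\pm1}{2\pi}\int\widehat\kappa(h\omega)(i\omega)^{\nu-1}
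\exp(-i\omega Y)\{\exp(i\omega b_1^\top X)-1\}\,d\omega .
\]
For $|\omega|\le1/h$, the quantity
\[
(\E_1-\E_2)\big[W_\alpha(X)\exp(-i\omega Y)\{\exp(i\omega b_1^\top X)-1\}\big]
\]
is $\negl$ by Lemma~\ref{lem:visible}. Its modulus is also at most $2|\omega|\E(W_\alpha|b_1^\top X|)\le C|\omega|\sqrt K$. It is therefore at most $|\omega|^{1/2}\negl$, which can be integrated against $|\omega|^{\nu-1}$. The term $k_h(-Y)$ is bounded by $CK$ and is covered directly by Lemma~\ref{lem:visible}. Since $D_1(0\mid x)=0$, Lemma~\ref{lem:favard} now yields
\begin{equation}\label{eq:key}
|\E\{W_\alpha(X)D_2(\Delta^\top X\mid X)\}|\le(F_q+\epsilon)Lh^q+\mathcal R+\negl,
\end{equation}
where
\[
\mathcal R=h^q\,\E\Big\{W_\alpha(X)\int|D_2^{(q)}(\Delta^\top X-hs\mid X)|\,|\Gamma(s)|\,ds\Big\}\le(F_q+\epsilon)Lh^q .
\]

\medskip\noindent\emph{Step 2: A preliminary bound.}

Apply \eqref{eq:key} with $\alpha=\pm\Delta/\|\Delta\|$, $h=2B/\sqrt K$ and $\vartheta=1/2$. With $Z=\Delta^\top X/\|\Delta\|$, subtraction gives
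\[
\E\{\sinh(Z)D_2(\|\Delta\|Z\mid X)\}\le CK^{-q/2}.
\]
The integrand is nonnegative by \ref{A3}. Since $D_2''$ is bounded, $|D_2(e\mid x)|\ge\lambda|e|/2$ for $|e|\le c$. Restricting the expectation to $2B|Z|\le c$ shows that $\|\Delta\|=O(K^{-q/2})$.

\medskip\noindent\emph{Step 3: The sharp bound.}

Fix $\vartheta\in(0,1)$. Let $\bar\tau=\tau/\vartheta$ for Theorem~\ref{thm:local} and $\bar\tau=B$ for Theorem~\ref{thm:global}. By Step~2, $b_1^\top Sb_1\le\bar\tau^2$ for large $K$. Put
\[
\delta=\|S^{-1/2}\Delta\|,\qquad a=\vartheta\Big(\frac{2K}{q+1}\Big)^{1/2},\qquad
\alpha=\frac a\delta S^{-1}\Delta,\qquad h=\frac{\bar\tau}{a\sqrt q}.
\]
Then \eqref{eq:budget} holds, $a\delta=o(1)$, and
\[
h^q/a=\bar\tau^q\vartheta^{-q-1}M_q^{-1}K^{-(q+1)/2}.
\]
Under the weight $W_\alpha$, the variable $\Delta^\top X$ is normal with mean $a\delta$ and standard deviation $\|\Delta\|\le\delta$. For all $e$ and $x$, we have $D_2(e\mid x)\ge\lambda e-Ce^2-C\max(-e,0)$. The left side of \eqref{eq:key} is thus at least
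\[
\lambda a\delta-C(a^2+1)\delta^2-C\delta=\{1-o(1)\}\lambda a\delta .
\]
For Theorem~\ref{thm:global}, use $\mathcal R\le(F_q+\epsilon)Lh^q$. For Theorem~\ref{thm:local}, $|D_0^{(q)}(e)|\le C\min(1,|e|)$, so dominated convergence gives $\mathcal R=o(h^q)$. Letting $K\to\infty$, and then $\epsilon\downarrow0$ and $\vartheta\uparrow1$, proves both upper bounds.

\medskip\noindent\emph{Step 4: The lower bounds.}

Lemma~\ref{lem:construct} is the inner inclusion of Theorem~\ref{thm:local}. Because $\mathcal I_K$ decreases with $K$, $\beta$ is an interior point for every $K$.

For Theorem~\ref{thm:global}, shrink the scale of the given Student law slightly, so that $\lambda_0>\lambda$ and still $\|D_0^{(q)}\|_\infty<L$. Take $\eta<B$ and apply Lemma~\ref{lem:construct} to $\Delta$ and $-\Delta$, where $\|\Delta\|=\theta\rho_K$. For large $K$, both laws lie in $\mathcal P_\lambda$ and have the same inverse moments. Hence $\operatorname{diam}_K\ge2\theta\rho_K$. Now let $\theta\uparrow1$, $\eta\uparrow B$ and $\lambda_0\downarrow\lambda$.
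\end{proof}

\subsection{Proof of Corollary~\ref{cor:bias}}

\begin{proof}
Suppose without loss of generality that $\mathcal W_1\ne\R^{p_1}$. Choose a unit vector orthogonal to $\mathcal W_1$ and, after a change of sign, write it as $u=s_1\mathbf e_1+s_2u_\perp$. Here $u_\perp$ is a unit vector orthogonal to $\mathbf e_1$, and $s_1,s_2\ge0$. The matrix $S$ is the identity on $\beta^\perp$. So for large $K$, Theorem~\ref{thm:local} places
\[
\mathcal B=(\eta\mathbf e_1+\theta\rho_Ku_\perp)\circ\mathbf e_1\circ\cdots\circ\mathbf e_1
\]
in $\mathcal I_K$. The unit tensor $u\circ\mathbf e_1\circ\cdots\circ\mathbf e_1$ is orthogonal to $\mathcal W$. Therefore $\operatorname{dist}(\mathcal B,\mathcal W)\ge\eta s_1+\theta\rho_Ks_2\ge\theta\rho_K$ once $\rho_K\le\eta$. Monotonicity gives positivity for every $K$.

Conversely, if $\mathcal W=\operatorname{span}(\mathcal B_0)$, every $b\in\mathcal I_K$ lies within $\|b-\beta\|\le\|S^{-1/2}(b-\beta)\|\le\rho_K/\theta$ of $\mathcal W$.
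\end{proof}

\subsection{Proof of Corollary~\ref{cor:pmtr}}

\begin{proof}
Apply Lemma~\ref{lem:construct} to the mode with a normal reference, a fixed large $K$, $\delta=\rho_K/2$ and $\Delta=\delta\operatorname{vec}(\mathbf e_2\circ\mathbf e_1\circ\cdots\circ\mathbf e_1)$. The resulting model has the stated properties, with $\lambda=\lambda_0/2$. Its response has a centered normal density $f_Y$, so the marginal kernel mode $\widehat y$ tends to zero in probability \citep{parzen1962}.

By \eqref{eq:match} and Gaussian integration by parts under $P_0$,
\[
\E\{\phi_h'(Y-y)\mathcal X\}=(f_Y''*\phi_h)(y)\,\mathcal B_0 .
\]
Fourier inversion bounds the expected supremum over $y$ of the sampling error of this moment by a constant multiple of
\[
(p/n)^{1/2}\int|\omega|\exp(-h^2\omega^2/2)\,d\omega=2(p/n)^{1/2}h^{-2}\to0 .
\]
The sample partial modal tensor covariance therefore converges in probability to $f_Y''(0)\mathcal B_0\ne0$. The empirical mode covariances converge to identity matrices. Hence the direction $\widehat w_k$ extracted in each mode converges, up to sign, to $\mathbf e_1$. The PMTR estimate is a multiple of $\widehat w_1\circ\cdots\circ\widehat w_m$, and the distance from $\mathcal B$ to the line spanned by this tensor converges in probability to $\delta$.
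\end{proof}

\end{document}
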